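# On robustness of spectral estimation in both the time and frequency domains

Claude

*Autonomous unpublished manuscript*

**Abstract**: Spectral parameters can be estimated robustly against outliers in the time domain (spikes) and, for instance through the spectral Rényi divergence, against outliers in the frequency domain (sinusoids). This paper asks whether one estimator can resist both. With unlimited computation it can: consistency survives any $o(n)$ spikes and sinusoids in a series of length $n$. We show that, under a cryptographic assumption, in polynomial time it cannot. Adding $n^{o(1)}$ outliers in either domain and $o(n)$ in the other makes a Gaussian ARMA series imitate a clean series with any larger ARMA spectral density. Unconditionally, the imitation reproduces all moments up to an order exceeding every power of $\log n$, after a modification of vanishing probability. If a constant-depth pseudorandom function such as that of Boneh et al. is as secure as conjectured, the imitation can be made undetectable in polynomial time, so every consistent polynomial-time estimator has breakdown point zero. The product of the two numbers of outliers is $n^{1+o(1)}$, and the exponent $1$ is optimal.

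## 1 Introduction

Geodetic, seismic and acoustic records are commonly disturbed in two ways. Isolated faulty readings produce spikes, while seasonal effects and machinery produce sinusoids. A spike is localized in time and spread over all frequencies, and a sinusoid has the opposite behavior. Either can dominate an estimate of the spectral density.

The two disturbances have separate remedies. Spikes are downweighted or removed in the time domain (Kleiner et al., 1979; Bhatia et al., 2016; Maronna et al., 2019). Sinusoids are handled by limiting the influence of large periodogram ordinates (Chiu, 1990; von Sachs, 1994; Gillberg and Gustafsson, 2026). Takabatake and Yano (2023) found a link between the two sides. They proved that gradient descent for the spectral Rényi divergence is stable under a frequency-domain outlier of any size. They also proved that, for Gaussian processes, this divergence is the limit of the time-domain $\gamma$-divergence of Fujisawa and Eguchi (2008), a standard tool against ordinary outliers. One divergence thus underlies a robust method in each domain.

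In this paper, we ask whether one *estimator* can be robust in both. We observe a stationary Gaussian series of length $n$ plus $s$ spikes and $k$ sinusoids at Fourier frequencies, with unknown positions and amplitudes. Standard arguments give two benchmarks. Exhaustive search is consistent whenever $s+k=o(n)$, and a fast iteration does as well if $sk\le n/128$.

Our aim is to show that the gap between these benchmarks cannot be closed. We prove that (i) the output of any constant-depth modular network of nearly linear width is, outside a small set, extremely close to a trigonometric polynomial with very few terms. From this we deduce that (ii) $n^{o(1)}$ outliers in one domain and $o(n)$ in the other can imitate an entire stationary Gaussian process. It follows that (iii) no polynomial-time estimator withstands such contamination, even in a model with two parameter values. Result (i) and the moment version of (ii) are unconditional. The computational version of (ii), and (iii), assume that some such network is a pseudorandom function, as conjectured by Boneh et al. (2018).

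These results give an uncertainty principle for robustness. A feasible estimator may tolerate a positive fraction of outliers in either domain, but the addition of $n^{o(1)}$ outliers in the other domain then defeats it. This covers every divergence, optimization scheme and pre-processing step that runs in polynomial time. Computational barriers in robust statistics are usually associated with a high-dimensional parameter (Diakonikolas and Kane, 2023). Here the barrier appears for the variance of scalar white noise, and what is lost is consistency itself.

Spikes and sinusoids have long been studied in sparse recovery. The condition $sk\lesssim n$ is the uncertainty principle of Donoho and Stark (1989), under which the two components can be separated (Donoho and Huo, 2001; Studer et al., 2012). Larger numbers can be handled when the positions are random (Candès and Romberg, 2006; Tropp, 2008; Fernandez-Granda et al., 2018; Chen and De, 2020). For arbitrary positions, Dirac combs and their approximate versions prevent stable separation (Bandeira et al., 2018). Such examples do not obstruct spectral estimation, which only requires removing the sum of the two components.

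The closest earlier idea comes from matrix rigidity. Alman and Williams (2017) interpolated a parity on the typical range of a sum of bits. Dvir and Liu (2020) altered symmetric functions on product groups at few points so as to make their Fourier transforms sparse. We iterate this kind of interpolation through the layers of a network, transfer it to the circle, and convert the output into a Gaussian series. Testing the whole table of a pseudorandom function is an idea of Razborov and Rudich (1997).

The paper is organized as follows. Section 2 gives the model and the benchmarks. Section 3 presents the approximation theorem (Theorem 1). Section 4 presents the imitation and breakdown theorems (Theorems 2 and 3). Section 5 discusses what remains open. The longer proofs are in the Appendices.

## 2 Outliers in two domains

This section introduces the contamination model and records what can be achieved in it. Let $\mathcal N_n(S)$ be the law of $n$ consecutive values of a zero-mean stationary Gaussian process with autocovariances $\int_{-\pi}^{\pi}e^{ij\omega}S(\omega)\,d\omega$. The eigenvalues of its covariance matrix lie between $2\pi\inf S$ and $2\pi\sup S$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and
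$$I_n[x](\omega):=\frac1{2\pi n}\Big|\sum_{t=1}^nx_te^{-it\omega}\Big|^2$$
for the periodogram.

Let $H$ be the real form of the discrete Fourier transform:
$$H_{tj}:=n^{-1/2}\{\cos(2\pi tj/n)+\sin(2\pi tj/n)\},\qquad t,j=1,\dots,n.$$
It is symmetric and orthogonal. Its columns $j$ and $-j$ (modulo $n$) span the sinusoids of frequency $2\pi j/n$. We observe
$$Y=X+u,\qquad X\sim\mathcal N_n(S),\qquad u\in\mathcal U_n(s,k):=\{a+Hb:\|a\|_0\le s,\ \|b\|_0\le k\}.$$
Here $a$ consists of spikes, and $Hb$ consists of sinusoids of the kind that motivates the contamination model of Takabatake and Yano (2023). Note that $H\,\mathcal U_n(s,k)=\mathcal U_n(k,s)$.

Suppose $2\pi\sup S\le\sigma^2$, and consider two estimates $\hat u$ of the contamination. The *exhaustive search* minimizes $\|Y-\hat u\|$ over $\mathcal U_n(s,k)$. The *alternating thresholding* starts from $b^{(0)}=0$ and iterates
$$a^{(m+1)}=\mathcal T_s(Y-Hb^{(m)}),\qquad b^{(m+1)}=\mathcal T_k\big(H(Y-a^{(m+1)})\big),$$
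where $\mathcal T_s$ keeps the $s$ entries of largest modulus. It returns $\hat u=a^{(m)}+Hb^{(m)}$ for $m=\lceil\log_2(2+\|Y\|/\sigma)\rceil$.

**Proposition 1** (Benchmarks). *Let $1\le s,k\le n$ be integers and put $\Delta:=s\log(en/s)+k\log(en/k)$. There is an absolute constant $C$ such that the exhaustive search satisfies*
$$\mathbb E\sup_{u\in\mathcal U_n(s,k)}\|\hat u-u\|^2\le C\sigma^2\Delta$$
*and, for every bounded real function $g$,*
$$\mathbb E\sup_{u\in\mathcal U_n(s,k)}\Big|\int_{-\pi}^{\pi}g\,\big(I_n[Y-\hat u]-I_n[X]\big)\,d\omega\Big|\le C\sigma^2\|g\|_\infty\frac{\Delta}{n}.$$
*If $sk\le n/128$, the alternating thresholding satisfies the same bounds.*

The proof is in Appendix A. It uses familiar arguments from model selection and hard thresholding (Birgé and Massart, 2001; Blumensath and Davies, 2009).

Taking $g(\omega)=\cos j\omega$ controls the sample autocovariances. In an AR($p$) model, for example, the Yule–Walker estimate computed from $Y-\hat u$ has error $O_P(n^{-1/2}+\Delta/n)$ uniformly in $u$. It is consistent whenever $s+k=o(n)$. So there is no statistical obstacle to robustness in both domains.

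## 3 Sparse trigonometric approximation

This section shows that a large class of functions can be written with few sinusoids, once a small set of exceptions is allowed.

Let $\mathbb Z_q$ denote the integers modulo $q$. A *network* with $N$ inputs, modulus $q$, depth $h$, width $w$ and word length $d$ starts from $z^{(0)}=x\in\{0,1\}^N\subset\mathbb Z_q^N$ and computes
$$z^{(j)}=\big(\tau_{j1}(\Lambda_{j1}z^{(j-1)}),\dots,\tau_{jw}(\Lambda_{jw}z^{(j-1)})\big)\in(\mathbb Z_q^d)^w,\qquad j=1,\dots,h.$$
Each $\Lambda_{jl}$ is an arbitrary matrix over $\mathbb Z_q$ with $d$ rows, and each $\tau_{jl}:\mathbb Z_q^d\to\mathbb Z_q^d$ is an arbitrary map. The output $F(x)\in\mathbb Z_q^d$ is the first block of $z^{(h)}$. Fixing some inputs leaves a network with the same $q,h,w,d$. Running $J$ networks with these parameters side by side gives a network with word length $Jd$.

For $y\in\mathbb R$, let $x(y)\in\{0,1\}^N$ be the first $N$ binary digits of the fractional part of $y$.

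**Theorem 1** (Networks are sparse trigonometric polynomials outside a small set). *Fix $q\ge2$ and $h\ge1$, and put $\kappa:=3^{-h}/20$. The following holds for $N\ge N_0(q,h)$. Let $F$ be a network with $N$ inputs, modulus $q$, depth $h$, width $w\le N^{1+\kappa}$ and word length $d\le N^\kappa$. Let $\Phi:\mathbb Z_q^d\to[-N,N]$. Then there is a real trigonometric polynomial*
$$P(y)=\sum_{m\in\mathcal M}p_me^{2\pi imy},\qquad \mathcal M=-\mathcal M\subset\mathbb Z,\qquad|\mathcal M|\le\exp(N^{1-\kappa}),$$
*such that*
$$|P(y)-\Phi(F(x(y)))|\le2^{-3N}$$
*for all $y\in[0,1)$ outside a set of Lebesgue measure at most $\exp(-N^\kappa)$.*

On a randomly shifted grid of $n\approx2^N$ points, the output is therefore a sum of $n^{o(1)}$ sinusoids, $o(n)$ spikes and a negligible remainder, with probability tending to one.

The proof is in Appendix B. It removes one layer at a time by the following variant of the interpolation in Alman and Williams (2017). The inner values of a network may be strongly dependent, so the lemma assumes nothing about their joint law. Put $\zeta:=e^{2\pi i/q}$, and let $[\phi]\in\{0,\dots,q-1\}$ be the integer representing $\phi\in\mathbb Z_q$.

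**Lemma 1.** *Let $\phi_1,\dots,\phi_w$ be $\mathbb Z_q$-valued random variables. Let $\ell\ge1$ and $D:=\lfloor2q\sqrt{w\ell}\rfloor$. There are constants $\rho_1,\dots,\rho_w\in\mathbb Z_q$ and a polynomial $p$ of degree at most $D$ such that, with probability at least $1-e^{-\ell}$,*
$$\zeta^{\phi_1+\dots+\phi_w}=p(T),\qquad T:=\sum_{l=1}^w[\phi_l+\rho_l].$$
*The absolute values of the coefficients of $p$ sum to at most $(4qw)^D$.*

*Proof.* First take the $\rho_l$ independent and uniform. Given the $\phi_l$, the summands of $T$ are independent and uniform on $\{0,\dots,q-1\}$. With $\mu:=w(q-1)/2$, Hoeffding's inequality gives
$$\mathbb P(|T-\mu|>q\sqrt{w\ell})\le2e^{-2\ell}\le e^{-\ell}.$$
Fix values of the $\rho_l$ for which this bound still holds. Put $T_0:=\max\{0,\lceil\mu-q\sqrt{w\ell}\rceil\}$ and
$$p(T):=\zeta^{T_0-\sum_l\rho_l}\sum_{j=0}^D(\zeta-1)^j\binom{T-T_0}{j}.$$
Outside the exceptional event, $T-T_0\in\{0,\dots,D\}$. The binomial theorem then gives $p(T)=\zeta^{T-\sum_l\rho_l}=\zeta^{\sum_l\phi_l}$.

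As a polynomial in $T$, $\binom{T-T_0}{j}$ has absolute coefficient sum at most
$$\prod_{i=0}^{j-1}\frac{1+T_0+i}{1+i}\le(1+T_0)^j\le(qw)^j.$$
Finally, $\sum_{j\le D}(2qw)^j\le(4qw)^D$. ∎

## 4 Breakdown of polynomial-time estimators

This section turns Theorem 1 into a contamination that looks like a stationary process, and derives the consequences for estimation.

### 4.1 Outliers that imitate a stationary process

A *polynomial-time* test or estimator is a sequence of possibly randomized Boolean circuits of size $n^{O(1)}$, which receive the observations truncated and rounded to $n^{O(1)}$ binary digits. This includes all randomized polynomial-time algorithms, even those that know $s$, $k$ and the candidate spectral densities. Two sequences of laws are *indistinguishable* if, for every polynomial-time test, the two acceptance probabilities differ by $o(1)$. This difference is called the advantage of the test.

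**Assumption 1.** There are integers $q,r\ge2$ and $h\ge1$ with the following property. For every $\delta>0$ and all large $N$, there is a random network $F_N$ with $N$ inputs, modulus $q$, depth $h$, width at most $N^{1+\delta}$ and word length at most $N^\delta$, whose values lie in a nonrandom set of $r$ symbols. For every constant $C$, the largest advantage of a circuit of size $2^{CN}$ in distinguishing the table $(F_N(x))_{x\in\{0,1\}^N}$ from a table of independent uniform symbols tends to zero.

**Remark 1** (A published candidate). Boneh et al. (2018) proposed the following strong pseudorandom function on $\lambda$ input bits. Encode the input by a suitable linear code over $\mathbb Z_3$ and write each symbol as two bits. Multiply the result by a secret random matrix over $\mathbb Z_2$. Output the sum of the resulting bits modulo $3$.

With all dimensions of order $\lambda$, they conjecture exponential security $2^{\Omega(\lambda)}$. This function is a network with $q=6$, $h=3$, $d=1$, $r=3$ and width $O(\lambda)$. Take $\lambda=\lceil N^{1+\delta/2}\rceil$ and set all but $N$ inputs to zero. The whole table can then be queried and tested in time $2^{O(N)}=2^{o(\lambda)}$, so their conjecture implies Assumption 1. The assumption asks for less, since any constant depth and security $2^{\lambda^{1-o(1)}}$ suffice.

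Given $c\in(0,1)$, let $(s_n,k_n)$ be the pair
$$\exp\{(\log n)^{1-c}\}=n^{o(1)}\qquad\text{and}\qquad n\exp\{-(\log n)^{c}\}=o(n),\tag{1}$$
taken in either order. All statements below hold for both orders.

**Theorem 2** (Imitation of a stationary process). *Let $S_0$ be a spectral density bounded away from zero, and let*
$$S_1(\omega)=S_0(\omega)+\frac1{2\pi}\Big|\sum_{j\ge0}\psi_je^{-ij\omega}\Big|^2,\tag{2}$$
*where the real coefficients $\psi_j$ decay geometrically. Let $X\sim\mathcal N_n(S_0)$.*

*(a) Let $c=1/720$. There is a random $U\in\mathcal U_n(s_n,k_n)$, independent of $X$, such that the law of $X+U$ is within total variation $o(1)$ of a law that has exactly the same mixed moments as $\mathcal N_n(S_1)$ up to order $K_n:=\exp\{(\log n)^c\}$.*

*(b) Suppose Assumption 1 holds, and let $c=3^{-h}/80$. There is a random $U\in\mathcal U_n(s_n,k_n)$, independent of $X$, such that the law of $X+U$ is indistinguishable from $\mathcal N_n(S_1)$.*

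The proof is in Appendix C. It uses a network to generate discrete Gaussian innovations, represents them by Theorem 1, and lets a small part of $X$ hide their discreteness.

If $S_0$ and $S_1$ are positive ARMA spectral densities and $S_1>S_0$ everywhere, then (2) holds. Indeed, $S_1-S_0$ is then a positive rational function of $\cos\omega$, and the Fejér–Riesz theorem applies.

**Remark 2** (Unconditional consequences). Under the contamination in (a), Markov's inequality with moments of order $2\lceil\log n\rceil$ shows that the largest observation is $O_P(\sqrt{\log n})$ and the largest periodogram ordinate at the Fourier frequencies is $O_P(\log n)$. These are the orders for clean data, so the outliers stand out in neither domain.

Moreover, take any polynomial statistic of degree at most $K_n/2$ that converges in mean square to a constant under $S_1$. It converges in probability to the same constant on the contaminated series, whose true spectral density is $S_0$. This is a lower bound of the low-degree type (Kunisky et al., 2019). Part (a) makes no claim about other algorithms.

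### 4.2 Consequences for estimation and pre-processing

Let $\{S_\theta\}$ be a spectral model with a Euclidean parameter, and write $\mathbb P_\theta$ for probability when $X\sim\mathcal N_n(S_\theta)$.

**Theorem 3** (No polynomial-time estimator is robust in both domains). *Suppose Assumption 1 holds, and take $c=3^{-h}/80$ in (1). Let $S_{\theta_0}$ and $S_{\theta_1}$ be positive ARMA spectral densities, and let $\hat\theta$ be any polynomial-time estimator. Then*
$$\liminf_{n\to\infty}\ \max_{i=0,1}\ \sup_{u\in\mathcal U_n(s_n,k_n)}\mathbb P_{\theta_i}\Big(\|\hat\theta(X+u)-\theta_i\|\ge\tfrac13\|\theta_0-\theta_1\|\Big)\ge\frac12.\tag{3}$$
*Suppose further that $S_{\theta_1}>S_{\theta_0}$ everywhere and that $\hat\theta$ is consistent at $\theta_1$ on clean data. Then there are deterministic $u_n\in\mathcal U_n(s_n,k_n)$ such that*
$$\hat\theta(X+u_n)\to\theta_1\quad\text{in }\mathbb P_{\theta_0}\text{-probability}.\tag{4}$$

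*Proof.* Choose a constant $\bar S$ larger than both spectral densities. By Theorem 2(b), for each $i$ there is a random contamination $U_i$ such that $X+U_i$ under $\theta_i$ is indistinguishable from $\mathcal N_n(\bar S)$. The two contaminated laws are therefore indistinguishable from each other.

Consider the test that reports which of $\theta_0,\theta_1$ is nearer to $\hat\theta$, computed to a fixed small precision. Its two error probabilities sum to $1-o(1)$. An error under $\theta_i$ implies the event in (3). Bounding the average over $U_i$ by the supremum over $u$ proves (3).

For (4), apply Theorem 2(b) to $S_{\theta_0}$ and $S_{\theta_1}$. Closeness of $\hat\theta$ to $\theta_1$ can be tested in polynomial time, so
$$\mathbb E_{\theta_0}\min\{1,\|\hat\theta(X+U)-\theta_1\|\}\to0.$$
Let $u_n$ be a value of $U$ at which the conditional expectation is at most this mean. ∎

**Remark 3** (AR(1) model). For an AR(1) series, (4) allows $\theta_1$ to have any autoregressive coefficient in $(-1,1)$ and any sufficiently large innovation variance. A vanishing fraction of outliers thus carries every consistent polynomial-time estimator arbitrarily far from the truth. Under the same contamination, the exhaustive search of Proposition 1 gives a consistent estimator.

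**Remark 4** (Sharpness). In (1), $s_nk_n=n^{1+o(1)}$. By Proposition 1, consistent polynomial-time estimation is possible when $sk\le n/128$ and $s+k=o(n)$. The exponent $1$ therefore cannot be lowered.

The same construction shows that the contamination cannot be estimated in a pre-processing step either.

**Proposition 2** (Failure of pre-processing). *Suppose Assumption 1 holds, take $c=3^{-h}/80$ in (1), and let $X$ be standard Gaussian white noise. Every polynomial-time estimator $\hat u$ with values in $\mathbb R^n$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{u\in\mathcal U_n(s_n,k_n)}\frac1n\,\mathbb E\|\hat u(X+u)-u\|^2\ge1.$$

The proof is in Appendix D. The trivial estimate $\hat u=Y$ has normalized risk $1$, whereas the normalized risk of the exhaustive search tends to $0$.

Proposition 2 concerns sparse regression on the union of two orthonormal bases. The lower bounds for sparse regression of Zhang et al. (2014) and Gupte et al. (2024) concern other design matrices and require a sparse output. Here the design is the classical dictionary of spikes and sinusoids, and the output is unrestricted.

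## 5 Discussions

We close with three questions.

The first concerns Assumption 1. We do not know how to derive it from learning with errors or learning parity with noise. Those problems come with a random design matrix, while the design here is the fixed Fourier matrix.

The second concerns the numbers of outliers. The exponents in (1) are small and have not been optimized, so the results are asymptotic and do not provide examples of practical length. We have also not determined whether consistent polynomial-time estimation is possible when $sk\gg n$ but $s,k\le n^{1-\varepsilon}$.

The third concerns restrictions on the contamination. In our construction, the few outliers in one domain generate a noise-like pattern, and the outliers in the other domain cancel it where it misbehaves. The theorems do not apply when the two kinds of outliers arise independently. They show that a guarantee for a feasible estimator against many outliers of both kinds needs some restriction of this sort. It would be useful to find the weakest one.

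## Appendix A. Proof of Proposition 1

The difference of two elements of $\mathcal U_n(s,k)$ lies in one of at most $\binom ns^2\binom nk^2\le e^{2\Delta}$ subspaces, each of dimension at most $2(s+k)\le2\Delta$. Let $R(x)$ be the largest norm of the projection of $x$ onto one of them.

Let $V$ be a centered Gaussian vector with covariance at most $\tau^2$ times the identity. The projection $V'$ onto a subspace of dimension $m$ satisfies $\mathbb E\exp\{\|V'\|^2/(4\tau^2)\}\le2^{m/2}$. Summing over the subspaces and using Jensen's inequality gives
$$\mathbb E\,R(V)^2\le11\tau^2\Delta.\tag{5}$$

Put $e:=\hat u-u$. For the exhaustive search, $\|X-e\|\le\|X\|$. Hence $\|e\|^2\le2\langle e,X\rangle$, and $\|e\|\le2R(X)$.

For the alternating thresholding, write $u=a+Hb$. The entries of $H$ have modulus at most $\sqrt{2/n}$. Thus, if $\|a'\|_0\le2s$ and $\|b'\|_0\le2k$,
$$|\langle a',Hb'\rangle|\le\sqrt{8sk/n}\,\|a'\|\|b'\|\le\tfrac14\|a'\|\|b'\|.\tag{6}$$
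The vector $a^{(m+1)}$ is a best $s$-sparse approximation of $a+z$, where $z=X+H(b-b^{(m)})$. So $\|a^{(m+1)}-a\|^2\le2\langle a^{(m+1)}-a,z\rangle$. By (6), and the same argument for $b$,
$$\|a^{(m+1)}-a\|\le\tfrac12\|b^{(m)}-b\|+2R(X),\qquad\|b^{(m+1)}-b\|\le\tfrac12\|a^{(m+1)}-a\|+2R(X).$$
After $m\ge1$ rounds, both errors are at most $2^{-m}\|b\|+4R(X)$. Inequality (6) also gives $\|b\|\le2\|u\|$. The identity $\|u\|^2=\langle u,Y\rangle-\langle u,X\rangle$ gives $\|u\|\le\|Y\|+R(X)$. By the choice of $m$, we obtain $\|e\|\le C\{\sigma+R(X)\}$.

In both cases the first bound follows from (5). For the second, write $\int gI_n[x]\,d\omega=n^{-1}x^\top Gx$, where $G$ is symmetric with operator norm at most $\|g\|_\infty$. Since $Y-\hat u=X-e$, the quantity to be bounded is at most
$$n^{-1}\{2R(GX)\|e\|+\|g\|_\infty\|e\|^2\}.$$
Apply (5) to $GX$ and use the Cauchy–Schwarz inequality. ∎

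## Appendix B. Proof of Theorem 1

Regard $[0,1)$ with Lebesgue measure as a probability space. The layers $z^{(j)}$ computed from $x(y)$ are then random variables. Implied constants depend only on $q$ and $h$, and $N$ is large.

A *character* of $z\in\mathbb Z_q^m$ is a function $\zeta^{\langle\mu,z\rangle}$ with $\mu\in\mathbb Z_q^m$. We say that a linear combination of characters has *size at most $B$* if it has at most $B$ terms and its absolute coefficients sum to at most $B$. Put
$$\beta_j:=3^{-j}/2,\qquad\ell_j:=N^{1-\beta_j},\qquad j=0,\dots,h.$$
Then $\beta_j\ge\beta_h=10\kappa$ and $\ell_j\ge\sqrt N$.

**Step 1** (Removing the layers). We claim that, for $j=0,\dots,h$, the function $\Phi(F(x(y)))$ equals a combination of characters of $z^{(h-j)}$ of size at most $e^{\ell_j}$, outside a set of measure at most $je^{-\sqrt N}$.

For $j=0$, expand $\Phi$ in characters of $\mathbb Z_q^d$. The size is at most $Nq^d\le e^{\sqrt N}$.

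Suppose the claim holds for some $j<h$, and write $z=z^{(h-j-1)}$. Each character of $z^{(h-j)}$ has the form $\zeta^{\phi_1+\dots+\phi_w}$, where
$$\phi_l=\langle\mu_l,\tau_{h-j,l}(\Lambda_{h-j,l}z)\rangle.$$
Apply Lemma 1 with $\ell=2\ell_j$ to each character that occurs, and replace it by the corresponding $p(T)$. The new exceptional sets have total measure at most $e^{\ell_j}e^{-2\ell_j}\le e^{-\sqrt N}$.

Each summand $[\phi_l+\rho_l]$ of $T$ is a function of $\Lambda_{h-j,l}z\in\mathbb Z_q^d$ bounded by $q$. A character of $\Lambda_{h-j,l}z$ is also a character of $z$. Hence $T$ is a combination of characters of $z$ of size at most $wq^{d+1}$, where we count the constant character among the terms.

Products of characters are characters. So $p(T)$ has size at most $(4qw)^D(wq^{d+1})^D$, with $D\le2q\sqrt{2w\ell_j}$. The logarithm of the size of the new expansion is therefore at most
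$$\ell_j+O\big(\sqrt{w\ell_j}\,(d+\log w)\big)=\ell_j+O\big(N^{1-\beta_j/2+3\kappa/2}\big).$$
Since $3\kappa/2\le3\beta_j/20<\beta_j/6$, this is at most $N^{1-\beta_j/3}=\ell_{j+1}$. The claim follows.

**Step 2** (A polynomial in the digits). We now have a combination of size at most $e^{\ell_h}$ of the functions $\zeta^{\mu_1x_1+\dots+\mu_Nx_N}$. Apply Lemma 1 to each of them, with $w=N$, $\phi_l=\mu_lx_l$ and $\ell=2\ell_h$. The degree is
$$D=O(\sqrt{N\ell_h})=O(N^{1-5\kappa}).$$
Because $x_l\in\{0,1\}$, the sum $T$ is a real affine function of $x$, with absolute coefficient sum at most $2qN$. We obtain a polynomial $\Pi$ in $x_1,\dots,x_N$ of degree at most $D$ such that
$$\Pi(x(y))=\Phi(F(x(y)))$$
outside a set of measure at most $(h+1)e^{-\sqrt N}$. Its absolute coefficient sum is at most $e^{\ell_h}(8q^2N^2)^D\le2^N$. Consequently,
$$|\Pi(x')-\Pi(x)|\le D\,2^N\max_l|x'_l-x_l|\qquad\text{for }x,x'\in[0,1]^N.\tag{7}$$

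**Step 3** (Smoothing the digits). We have $x_l(y)=\chi(2^{l-1}y)$, where $\chi$ is the $1$-periodic indicator of $[1/2,1)$. Put $\varepsilon:=\exp(-2N^\kappa)$ and $M:=\lceil N\varepsilon^{-2}\rceil$. Let $\tilde\chi$ be the periodic convolution of $\chi$ with the probability density proportional to $\cos^{2M}(\pi y)$. Then $\tilde\chi$ takes values in $[0,1]$ and has integer frequencies in $[-M,M]$.

The normalizing constant is $4^{-M}\binom{2M}M\ge1/(2M+1)$. Also $\cos^{2M}(\pi y)\le\exp(-\pi^2M\varepsilon^2)$ for $\varepsilon\le|y|\le1/2$. At every point at distance at least $\varepsilon$ from the jumps of $\chi$, it follows that
$$|\tilde\chi-\chi|\le(2M+1)e^{-9N}\le2^{-5N}.$$

Define
$$P(y):=\operatorname{Re}\,\Pi\big(\tilde\chi(y),\tilde\chi(2y),\dots,\tilde\chi(2^{N-1}y)\big).$$
The set of $y$ for which some $2^{l-1}y$ is within $\varepsilon$ of a jump has measure at most $4N\varepsilon$. By (7), the approximation error is at most $D2^{-4N}\le2^{-3N}$ outside a set of measure at most
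$$(h+1)e^{-\sqrt N}+4N\varepsilon\le\exp(-N^\kappa).$$

Every frequency of $P$ is a sum of $D$ elements of the symmetric set $\{m2^{l-1}:|m|\le M,\ 1\le l\le N\}$, which contains $0$. The number of such sums is at most
$$(3NM)^D=\exp\{O(N^{1-4\kappa})\}\le\exp(N^{1-\kappa}).$$
This completes the proof. ∎

## Appendix C. Proof of Theorem 2

In case (a) take $q=h=2$. In case (b) take $q$ and $h$ from Assumption 1. Put
$$\kappa:=3^{-h}/20,\qquad N:=\lceil\log_2n\rceil,\qquad J:=\lfloor N^{\kappa/2}\rfloor,$$
so that $c=\kappa/4$ in both cases. Throughout, $n$ is large.

**Step 1** (A discrete Gaussian law). Let $\varphi_\sigma$ be the density of $N(0,\sigma^2)$. Let $\nu$ be the law on $\{j/N:j\in\mathbb Z,\ |j|\le N^2\}$ with weights proportional to $\varphi_1(j/N)$. We use a standard smoothing property of discrete Gaussians (cf. Peikert, 2010): for every fixed $\sigma>0$,
$$\mathrm{TV}\big(\nu*N(0,\sigma^2),\,N(0,1+\sigma^2)\big)\le e^{-\Omega(N^2)}=o(1/n).\tag{8}$$
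To verify it, put $\varsigma^2:=\sigma^2/(1+\sigma^2)$ and complete the square:
$$\frac1N\sum_{j\in\mathbb Z}\varphi_1\Big(\frac jN\Big)\varphi_\sigma\Big(y-\frac jN\Big)=\varphi_{\sqrt{1+\sigma^2}}(y)\cdot\frac1N\sum_{j\in\mathbb Z}\varphi_\varsigma\Big(\frac jN-\frac y{1+\sigma^2}\Big).$$
By Poisson summation, the last factor is $1+O(e^{-2\pi^2\varsigma^2N^2})$ uniformly in $y$. On the left, the terms with $|j|>N^2$ have total integral $O(e^{-N^2/2})$. Removing them and normalizing proves (8).

**Step 2** (A random network). We construct a random network $F$ with $N$ inputs that satisfies the size bounds of Theorem 1 and takes values in a set of $A$ symbols, where $2^J\le A\le n$.

*Case (b).* Use Assumption 1 with $\delta=\kappa/3$ and $2N$ inputs. Fix the last $N$ inputs at $J$ different strings, and run the resulting $J$ networks side by side. The width is at most $(2N)^{1+\kappa/3}\le N^{1+\kappa}$. The word length is at most $J(2N)^{\kappa/3}\le N^\kappa$. Here $A=r^J$, and circuits of size $n^{O(1)}$ cannot distinguish the table of $F$ from a uniform table.

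*Case (a).* Identify $\{0,1\}^N$ with the field $\mathbb F_{2^N}=\mathbb F_2[\mathsf t]/(E)$, where $E$ is irreducible of degree $N$. Let $\varpi:\mathbb F_{2^N}\to\mathbb F_2^J$ be linear and onto, and put
$$F(x):=\varpi\Big(\sum_{m=0}^{2^J-1}\gamma_mx^m\Big)$$
with independent uniform $\gamma_m\in\mathbb F_{2^N}$. By Lagrange interpolation, the values of $F$ at any $2^J$ distinct points are independent and uniform on $A=2^J$ symbols.

To write $F$ as a small network, we use the device of powering modulo $E$ and then evaluating, as in Guruswami et al. (2009). For $0\le j<J$, let $f_j\in\mathbb F_2[\mathsf t]$ be the representative of $x^{2^j}$ of degree less than $N$. It depends $\mathbb F_2$-linearly on $x$. If $m$ has binary digits $m_j$, then $\prod_jf_j^{m_j}$ has degree less than $JN$ and reduces to $x^m$ modulo $E$.

Let $\mathbb K$ be a field of characteristic $2$ with $JN\le|\mathbb K|<2JN$. On polynomials $g\in\mathbb F_2[\mathsf t]$ of degree less than $JN$, the map $g\mapsto(g(\xi))_{\xi\in\mathbb K}$ is $\mathbb F_2$-linear and injective. Hence there are $\mathbb F_2$-linear maps $L_{m,\xi}:\mathbb K\to\mathbb F_2^J$ with
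$$\varpi\big(\gamma_m\cdot(g\bmod E)\big)=\sum_{\xi\in\mathbb K}L_{m,\xi}(g(\xi)).$$
It follows that
$$F(x)=\sum_{\xi\in\mathbb K}\ \sum_{m=0}^{2^J-1}L_{m,\xi}\Big(\prod_{j<J}f_j(\xi)^{m_j}\Big).$$
For each $\xi$, the inner sum is a function of $(f_0(\xi),\dots,f_{J-1}(\xi))$, which consists of $J\log_2|\mathbb K|$ linear forms in $x$. The first layer computes these inner sums and the second layer adds them. So $F$ is a network of modulus $2$ and depth $2$. Its width is less than $2JN\le N^{1+\kappa}$, and its word length is $J\log_2|\mathbb K|\le N^\kappa$.

**Step 3** (Imitation of white noise). Identify the symbols with $\{0,\dots,A-1\}$. Draw $\rho$ uniformly from this set, and draw $y_0,\vartheta_1,\dots,\vartheta_n$ uniformly from $(0,1)$, independently of each other and of $F$. Let $Q$ be the quantile function of $\nu$, and define
$$y_t:=y_0+t/n,\qquad\iota_t:=F(x(y_t))+\rho\bmod A,\qquad v_t:=Q\big((\iota_t+\vartheta_t)/A\big),\qquad t=1,\dots,n.$$
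Each $\iota_t$ is uniform, so each $v_t$ has law $\nu$. Since $1/n\ge2^{-N}$, the strings $x(y_1),\dots,x(y_n)$ are distinct. This has the following consequences.

- In case (a), any $2^J$ coordinates of $v$ are independent, and $2^J\ge K_n$.
- In case (b), the law of $v$ is indistinguishable from $\nu^{\otimes n}$. Indeed, a uniform table in place of $F$ gives exactly $\nu^{\otimes n}$. For each fixed value of the auxiliary variables, $v$ is obtained from the table by $n$ look-ups of size $A\le n$.

Put $\bar v_t:=Q((\iota_t+1/2)/A)$. The function $Q$ has $2N^2$ jumps, so $\mathbb P(v_t\ne\bar v_t)\le2N^2/A$. Given $(F,\rho)$, we have $\bar v_t=\Phi(F(x(y_t)))$ for a function $\Phi$ bounded by $N$. Let $P$ be the trigonometric polynomial of Theorem 1 for $F$ and $\Phi$, and let
$$\mathcal B:=\{t:|v_t-P(y_t)|>2^{-3N}\}.$$
Each $y_t$ is uniform modulo $1$ and independent of $(F,\rho)$. Therefore
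$$\mathbb E|\mathcal B|\le n\big(2N^22^{-J}+e^{-N^\kappa}\big)=o\big(ne^{-N^{\kappa/3}}\big).$$

If $|\mathcal B|\le ne^{-N^{\kappa/3}}$, set $u^\circ_t:=v_t$ for $t\in\mathcal B$ and $u^\circ_t:=P(y_t)$ for all other $t$. Otherwise set $u^\circ:=0$. Since $\mathcal M$ is symmetric, the vector $(P(y_t))_t$ is a combination of at most $|\mathcal M|$ columns of $H$. By Markov's inequality,
$$u^\circ\in\mathcal U_n\big(ne^{-N^{\kappa/3}},\,e^{N^{1-\kappa}}\big)\qquad\text{and}\qquad\mathbb P(\|u^\circ-v\|>n^{-2})\to0.\tag{9}$$

**Step 4** (Filtering). Let $O$ be the identity matrix if $s_n$ is the larger number in (1), and let $O=H$ otherwise. Put $(\eta_1,\dots,\eta_n)^\top:=Ov$. Let $\eta_t$, $t\le0$, be independent standard normal variables. Define
$$V_t:=\sum_{j\ge0}\psi_j\eta_{t-j},\qquad t=1,\dots,n.$$
Let $L:=N^2$, and let $\Gamma$ be the circular convolution on $\mathbb R^n$ with $(\psi_0,\dots,\psi_L)$. The contamination is
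$$U_t:=V_t\quad(t\le L),\qquad U_t:=(\Gamma Ou^\circ)_t\quad(t>L).$$
All these variables are drawn independently of $X$.

The matrix $\Gamma$ sends a spike to at most $L+1$ spikes, and a sinusoid to a sinusoid of the same frequency. Thus $Ou^\circ\in\mathcal U_n(s,k)$ implies $U\in\mathcal U_n((L+1)s+L,\,2k)$. Together with (9) and $c=\kappa/4$, this gives $U\in\mathcal U_n(s_n,k_n)$.

For $t>L$, we have
$$V_t-U_t=\big(\Gamma O(v-u^\circ)\big)_t+\sum_{j>L}\psi_j\eta_{t-j}.$$
The operator norm of $\Gamma$ is at most $\sum_j|\psi_j|$. Moreover, $\mathbb E\eta_t^2\le nN^2$ for all $t\le n$, and $\sum_{j>L}|\psi_j|\le e^{-\Omega(N^2)}$. Hence $\|U-V\|\to0$ in probability. The covariance of $X$ is bounded below by a positive constant, so conditioning on $(U,V)$ gives
$$\mathrm{TV}(X+U,\,X+V)\le\mathbb E\min\{1,C\|U-V\|\}\to0.\tag{10}$$
It remains to prove the assertions for $X+V$.

**Step 5** (Comparison with the clean law). Fix $\sigma>0$ so small that $\sigma^2(S_1-S_0)\le S_0$. We may then write
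$$X_t=X'_t+\sigma\sum_{j\ge0}\psi_jZ_{t-j},$$
where $X'$ is Gaussian with spectral density $S_0-\sigma^2(S_1-S_0)$ and $Z$ is independent standard white noise. Let $\Psi$ be the lower triangular $n\times n$ matrix with entries $\psi_{t-t'}$. Then
$$X+V=\Xi+\Psi O(v+\sigma Z'),\qquad\Xi_t:=X'_t+\sum_{j\ge t}\psi_j(\eta_{t-j}+\sigma Z_{t-j}),\tag{11}$$
where $Z':=O(Z_1,\dots,Z_n)^\top$ is standard normal. The vectors $\Xi$, $v$ and $Z'$ are independent.

Suppose $v+\sigma Z'$ in (11) is replaced by a vector of independent $N(0,1+\sigma^2)$ variables. The result is stationary Gaussian with spectral density
$$S_0-\sigma^2(S_1-S_0)+(1+\sigma^2)(S_1-S_0)=S_1.\tag{12}$$

*Case (a).* By (8) and maximal coupling, there is a Markov kernel that turns $v_t+\sigma Z'_t$ into a variable $W_t\sim N(0,1+\sigma^2)$ and changes it with probability $o(1/n)$. Apply this kernel independently to each coordinate. Then $W=v+\sigma Z'$ with probability $1-o(1)$, and any $2^J$ coordinates of $W$ are independent.

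The moments of $W$ up to order $K_n$ are therefore those of independent $N(0,1+\sigma^2)$ variables. By (12), the moments of $\Xi+\Psi OW$ up to that order are those of $\mathcal N_n(S_1)$. With (10), this proves (a).

*Case (b).* A polynomial-time test for $X+V$ yields one for $v$. The new circuit samples the Gaussian vectors $\Xi$ and $Z'$ and evaluates (11), keeping polynomially many digits. Each coordinate of the result has a bounded density. So, with enough digits, the rounded vector passed to the test differs from its exact counterpart with probability $o(1)$.

By Step 3, replacing the law of $v$ by $\nu^{\otimes n}$ changes the acceptance probability by $o(1)$. After this replacement, (8) and (12) show that the law of (11) is within total variation $o(1)$ of $\mathcal N_n(S_1)$. With (10), this proves (b). ∎

## Appendix D. Proof of Proposition 2

Fix $\varepsilon\in(0,1)$ rational and an integer $\tau\ge2$. For a random vector $v$ with coordinates in the support of $\nu$, independent of $X$, consider the event
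$$\mathcal E:=\{\|\hat u(X+\tau v)-\tau v\|^2\le(1-\varepsilon)n\}.$$

First let $v\sim\nu^{\otimes n}$. Write $X=\tau^{-1}Z_1+(1-\tau^{-2})^{1/2}Z_2$ with independent standard normal vectors, and put $W:=\tau v+\tau^{-1}Z_1$. By (8) with $\sigma=\tau^{-2}$, the law of $W$ is within total variation $o(1)$ of that of $n$ independent $N(0,\tau^2+\tau^{-2})$ variables.

Under that Gaussian law, the conditional law of $W$ given the observation $W+(1-\tau^{-2})^{1/2}Z_2$ is spherical Gaussian with variance
$$\lambda_\tau:=\frac{(\tau^2+\tau^{-2})(1-\tau^{-2})}{\tau^2+1}.$$
Among balls of a given radius, the one centered at the conditional mean has the largest conditional probability. Hence $n^{-1/2}\|\hat u-W\|\ge\sqrt{\lambda_\tau}-o_P(1)$. The same holds under the actual law of $W$, and so
$$n^{-1/2}\|\hat u-\tau v\|\ge\sqrt{\lambda_\tau}-\tau^{-1}-o_P(1).$$
Since $\lambda_\tau\to1$ as $\tau\to\infty$, we can fix $\tau$ so that $\mathbb P(\mathcal E)\to0$.

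Now let $v$ and $u^\circ$ be the vectors in Step 3 of Appendix C, case (b). Given $v$, a polynomial-size circuit can sample $X$, run $\hat u$ and check $\mathcal E$, with rounding handled as in Step 5. Therefore $\mathbb P(\mathcal E)\to0$ for this $v$ as well.

On the event $\|u^\circ-v\|\le n^{-2}$, the conditional laws of $X+\tau u^\circ$ and $X+\tau v$ are within total variation $\tau n^{-2}$. By (9),
$$\|\hat u(X+\tau u^\circ)-\tau u^\circ\|^2\ge(1-2\varepsilon)n$$
with probability tending to one. Since $\tau u^\circ\in\mathcal U_n(s_n,k_n)$ and $\varepsilon$ is arbitrary, the proposition follows. ∎
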